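# A short proof of the adaptive pointwise rate for regression with inhomogeneous data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaïffas (2007) introduced a local polynomial estimator of a regression function at a point where the design density may vanish or explode. His main theorem states that it attains the adaptive minimax rate without knowledge of the design or of the smoothness. We give a short proof. One contraction inequality controls both the noise and the approximation error in the selection rule, and the design enters only through $K+2$ binomial counts, where $K$ is the degree of the fit. The threshold, grid, function classes and rate are unchanged, and the assumption on the design is weaker. One correction is needed: the ridge term must be added after the monomials are normalised. For $K=0$ this changes nothing. For every $K\geqslant1$, we show that the theorem is false without it.

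**Mathematics Subject Classification.** 62G05, 62G08.

**Keywords and phrases.** Lepski's method, local polynomials, degenerate design, regular variation.

## 1. Introduction

### 1.1. The model

Let $X_1,\dots,X_n$ be independent with an unknown density $\mu$ on $[0,1]$, and let
$$Y_i=f(X_i)+\xi_i,\qquad 1\leqslant i\leqslant n. \tag{1.1}$$
The $\xi_i$ are independent $N(0,\sigma^2)$ variables, independent of the design, and $\sigma>0$ is known. The quantity to be estimated is $f(x_0)$, for a given $x_0\in[0,1]$. We write $I_h:=[x_0-h,x_0+h]$ and $\mu(I):=\int_I\mu$. The mass $\mu(I_h)$ may be much smaller or much larger than $h$.

### 1.2. Motivations

Minimax rates for regularly varying designs were found by Gaïffas [6]. Theorem 2 of Gaïffas [7], which is our subject, asserts that a single estimator attains them up to the logarithmic price of adaptation. Its bandwidth selector descends from Lepski [13], Lepski *et al.* [14], Goldenshluger and Nemirovski [9] and, most directly, Spokoiny [15]. Gaïffas [8] uses the same selector and a similar chain of lemmas for the uniform loss.

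Related results concern other procedures. Antoniadis *et al.* [1] and Chichignoud and Lederer [4] study degenerate designs. Delattre and Gaïffas [5], Kpotufe and Garg [12] and Zamolodtchikov [16] apply Lepski's method to local averages. Chatterjee *et al.* [3] analyse a selector based on norms of polynomial projections, on an equispaced design.

The proof in [7] introduces a random ideal bandwidth and shows that it concentrates. It then proves that the empirical moments over this random window converge, and identifies the limit of the Gram matrix. It also needs a bias-variance lemma and several covariance computations. We replace these steps with two observations.

- Each test statistic is, after scaling, a linear form of norm at most $2$ in the observations. This bounds its noise and its approximation error together.
- It is enough to compare the selected window with one deterministic window. The Gram matrix there is well conditioned as soon as $K+1$ separated shells each contain a fixed share of the points.

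Splitting the risk according to whether a reference window is accepted is Lepski's argument, and we keep it. A deterministic window appears in the non-adaptive bound of [6]. Design-adaptive nearest neighbour methods are studied by Guerre [10], and assumptions on the masses of balls alone are used by Kpotufe [11]. Bounding a polynomial by its values at separated nodes is a classical device.

### 1.3. Organisation of the paper

Section 2 defines the estimator. Section 3 states a bound for a fixed design (Theorem 1) and the main result (Theorem 2). Section 4 explains why the definition printed in [7] has to be corrected (Proposition 1). Section 5.1 contains the whole proof of Theorem 2, and Section 5.2 proves Proposition 1. The textbook facts we use are stated in the appendix. We use no result of [7], and we do not revisit its lower bound or its conditional bound for other grids.

## 2. Construction of the estimator

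Relabel the observations so that $0<|X_1-x_0|<\dots<|X_n-x_0|$, which is almost surely possible. Given the design, the relabelled errors are still independent $N(0,\sigma^2)$ variables. The grid of [7, Theorem 2] consists of the windows
$$J_k:=I_{|X_k-x_0|},\qquad 1\leqslant k\leqslant n,$$
and $J_k$ contains exactly $X_1,\dots,X_k$. For $y,z\in\mathbb R^n$, put
$$\langle y,z\rangle_k:=\frac1k\sum_{i\leqslant k}y_iz_i,\qquad \|y\|_k:=\langle y,y\rangle_k^{1/2}.$$
In such expressions a function stands for its vector of values at the design points. On $\mathbb R^{K+1}$, the Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The smallest eigenvalue of a symmetric matrix $M$ is $\lambda(M)$.

### 2.1. Local polynomial fits

Fix an integer $K\geqslant0$, and let $V_K$ be the space of polynomials of degree at most $K$. For $0\leqslant m\leqslant K$, put
$$\phi_m(x):=(x-x_0)^m,\qquad \psi_{k,m}:=\phi_m/\|\phi_m\|_k,$$
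and define
$$\mathbf E_k:=\big(\langle\psi_{k,l},\psi_{k,m}\rangle_k\big)_{l,m},\qquad U_ky:=\big(\langle y,\psi_{k,m}\rangle_k\big)_m .$$
Let $[P]_k$ be the coordinate vector of $P\in V_K$ in the basis $(\psi_{k,m})_m$. Its entry of index $0$ is $P(x_0)$, and $U_kP=\mathbf E_k[P]_k$.

The fit of $y$ on $J_k$ is the polynomial $S_ky\in V_K$ defined by
$$(\mathbf E_k+\varepsilon_k\mathbf{Id})[S_ky]_k=U_ky,\qquad \varepsilon_k:=k^{-1/2}\,\mathbf 1\{\lambda(\mathbf E_k)\leqslant k^{-1/2}\}. \tag{2.1}$$
This is least squares, with a ridge term that keeps all eigenvalues at least $k^{-1/2}$. We set $\widehat f_k:=S_kY$.

**Remark.** In [7], the system (2.1) is written in the basis $(\phi_m)$ instead of $(\psi_{k,m})$. This is the only difference between the two procedures; see Section 4.

### 2.2. Selection of the bandwidth

The threshold and the rule are those of [7, (2.7)–(2.9)]. For $D>0$ and $C_K:=1+\sqrt{K+1}$, let
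$$T(k,j):=\sigma\Big[\Big(\frac{2\log n}{k}\Big)^{1/2}+DC_K\Big(\frac{\log k}{j}\Big)^{1/2}\Big].$$
Call $k$ *accepted* if
$$|U_j(\widehat f_j-\widehat f_k)|_\infty\leqslant T(k,j)\quad\text{for all } j\leqslant k. \tag{2.2}$$
The index $1$ is always accepted. Let $\widehat k$ be the largest accepted index. The estimator of $f(x_0)$ is
$$\widehat f(x_0):=\widehat f_{\widehat k}(x_0). \tag{2.3}$$

## 3. Upper bounds for the estimator

### 3.1. Conditionally on the design

Let $\mathfrak X_n$ be the sigma-field generated by the design, and let
$$\operatorname{osc}f(I):=\inf_{P\in V_K}\sup_{x\in I}|f(x)-P(x)|.$$

**Theorem 1.** *Let $p,Q>0$, $D\geqslant4(p+1/2)^{1/2}$ and $\|f\|_\infty\leqslant Q$. Let $N\in\{2,\dots,n\}$ be an index, which may depend on the design. Whenever*
$$\lambda(\mathbf E_N)>N^{-1/2}\quad\text{and}\quad \operatorname{osc}f(J_N)\leqslant\sigma\Big(\frac{\log N}{N}\Big)^{1/2}, \tag{3.1}$$
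*we have*
$$\mathbb E\big\{|\widehat f(x_0)-f(x_0)|^p\,\big|\,\mathfrak X_n\big\}\leqslant C\,\lambda(\mathbf E_N)^{-p}\Big(\frac{\log n}{N}\Big)^{p/2},$$
*where $C$ depends only on $p,K,D,\sigma,Q$.*

### 3.2. Design and function class

**Definition 1.** A continuous function $g:(0,\infty)\to[0,\infty)$, positive near $0$, belongs to $\mathrm{RV}(\gamma)$ if
$$\lim_{h\to0^+}g(yh)/g(h)=y^\gamma\quad\text{for every }y>0. \tag{3.2}$$

Our assumption on the design is that, for some $\beta>-1$,
$$h\mapsto\mu(I_h)\ \text{ belongs to }\mathrm{RV}(1+\beta). \tag{3.3}$$
In [7], the density is assumed to be symmetric near $x_0$, with $\mu(x_0+\cdot)\in\mathrm{RV}(\beta)$. This implies (3.3), by (A.2). Condition (3.3) requires neither symmetry nor continuity of $\mu$.

**Definition 2.** For $\omega\in\mathrm{RV}(s)$ and $s,\delta,Q>0$, the class $\mathcal F_\delta(\omega,Q)$ consists of the functions $f:\mathbb R\to\mathbb R$ such that $\|f\|_\infty\leqslant Q$ and $\operatorname{osc}f(I_h)\leqslant\omega(h)$ for all $0<h\leqslant\delta$.

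### 3.3. Minimax adaptive upper bound

Let $h_n$ be the smallest positive solution of
$$\omega(h)^2\mu(I_h)=\sigma^2\,\frac{\log n}{n}, \tag{3.4}$$
and put $r_n:=\omega(h_n)$. The left side of (3.4) is continuous, is positive near $0$, and tends to $0$ at $0$. Hence $h_n$ exists for large $n$, and $h_n\to0$.

**Theorem 2.** *Suppose that*

- *$\mu$ satisfies (3.3);*
- *$\omega\in\mathrm{RV}(s)$ with $s>0$;*
- *$p,Q>0$, and $\delta_n\geqslant\rho h_n$ for a fixed $\rho>0$.*

*Then, for every $D\geqslant4(p+1/2)^{1/2}$, the estimator (2.3) satisfies*
$$\sup_{f\in\mathcal F_{\delta_n}(\omega,Q)}\mathbb E\,|\widehat f(x_0)-f(x_0)|^p=O(r_n^p)\qquad\text{as }n\to\infty.$$

These hypotheses cover those of [7, Theorem 2], where in addition $\rho>1$ and $s\leqslant K+1$. By (A.3), the rate can be written
$$r_n=(\log n/n)^{s/(1+2s+\beta)}\,\ell(\log n/n),$$
where $\ell$ satisfies (3.2) with $\gamma=0$.

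**Example.** If $\omega(h)=h^s$ and $\mu(x)$ is proportional to $|x-x_0|^\beta$ near $x_0$, then $r_n$ is of order $(\log n/n)^{s/(1+2s+\beta)}$.

## 4. Necessity of the normalisation

The definition printed in [7] uses the matrices
$$\mathbf X_k:=\big(\langle\phi_l,\phi_m\rangle_k\big)_{l,m},\qquad \bar{\mathbf X}_k:=\mathbf X_k+\widetilde\varepsilon_k\mathbf{Id},\qquad \widetilde\varepsilon_k:=k^{-1/2}\,\mathbf 1\{\lambda(\mathbf X_k)\leqslant k^{-1/2}\}.$$
Its fit $\widetilde f_k$ has coordinates $\bar{\mathbf X}_k^{-1}(\langle Y,\phi_m\rangle_k)_m$ in the basis $(\phi_m)$. Let $\widetilde f(x_0)$ be the estimator obtained by applying (2.2) and (2.3) to these fits.

For $K=0$, the two estimators are identical. For any $K$, we have $\lambda(\mathbf E_k)\geqslant\lambda(\mathbf X_k)$, because $\|\phi_m\|_k\leqslant1$. So $\widetilde f_k=\widehat f_k$ on every window where [7] adds no ridge term.

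The proof in [7] concludes that there is no ridge term on the ideal window from a lower bound on the *normalised* Gram matrix. This inference is valid for (2.1). It fails for the printed definition, since $\lambda(\mathbf X_k)\leqslant|X_k-x_0|^{2K}$. The next result shows that no other argument can fill this gap.

**Proposition 1.** *Let $K\geqslant1$, let $\mu$ be uniform on $[0,1]$, and take $x_0=1/2$ and $\omega(h)=h^2$, so that $r_n\asymp(\log n/n)^{0.4}$. For all $D,p>0$ there is $c>0$ such that, for large $n$,*
$$\sup_{f\in\mathcal F_{1/2}(\omega,1)}\mathbb E\,|\widetilde f(x_0)-f(x_0)|^p\geqslant c\,n^{-0.39p}.$$

## 5. Proofs

### 5.1. Preparatory results and proof of Theorems 1 and 2

The letter $C$ denotes positive constants that do not depend on $n$, $N$, $f$ or the sample. For $j\leqslant k$ and $y\in\mathbb R^n$,
$$|U_ky|_\infty\leqslant\|y\|_k,\qquad \sqrt j\,\|y\|_j\leqslant\sqrt k\,\|y\|_k,\qquad \|S_ky\|_k\leqslant\|y\|_k. \tag{5.1}$$
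The first inequality is Cauchy–Schwarz, and the second is immediate. For the third, take the scalar product of (2.1) with $[S_ky]_k$, which gives $\|S_ky\|_k^2\leqslant\langle y,S_ky\rangle_k$.

Let $P=\sum_ma_m\phi_m$ and $J_k\subset I_h$. Since $U_kP=\mathbf E_k[P]_k$ and $\|\phi_m\|_k\leqslant h^m$,
$$\lambda(\mathbf E_k)\,|[P]_k|\leqslant\sqrt{K+1}\,|U_kP|_\infty,\qquad |[P]_k|^2\leqslant\sum_m a_m^2h^{2m}. \tag{5.2}$$

Finally, (2.1) gives $|\widehat f_j(x_0)|\leqslant\sqrt j\,|U_jY|$. Hence, by (5.1),
$$|\widehat f(x_0)-f(x_0)|\leqslant W_k:=Q+\sqrt{(K+1)k}\,\|Y\|_k\quad\text{on }\{\widehat k\leqslant k\}. \tag{5.3}$$
By Jensen's inequality, $\mathbb E\{W_k^q\mid\mathfrak X_n\}\leqslant C(q)\,k^{q/2}$ for every $q>0$.

**Proof of Theorem 1.** We work conditionally on the design. Put $\lambda:=\lambda(\mathbf E_N)\leqslant1$ and $b:=\operatorname{osc}f(J_N)\leqslant Q$. As $V_K$ is finite-dimensional, there is $P\in V_K$ with $|f-P|\leqslant b$ on $J_N$. By (3.1) we have $\varepsilon_N=0$, so $S_NP=P$ and $U_N\widehat f_N=U_NY$.

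*Step 1: the event $\{\widehat k<N\}$.* Fix $j\leqslant N$ and $m\leqslant K$, and consider the linear form
$$L(y):=\sqrt j\,\langle S_jy-S_Ny,\psi_{j,m}\rangle_j .$$
By (5.1),
$$|L(y)|\leqslant\sqrt j\,\|S_jy\|_j+\sqrt N\,\|S_Ny\|_N\leqslant2\,(y_1^2+\dots+y_N^2)^{1/2}.$$
Therefore $L(\xi)$ is centred Gaussian with variance at most $4\sigma^2$, and
$$|L(f-P)|\leqslant2\sqrt N\,b\leqslant2\sigma\sqrt{\log N}.$$

Only the ridge term contributes to $L(P)$. Indeed, (2.1) gives
$$U_j(P-S_jP)=\varepsilon_j(\mathbf E_j+\varepsilon_j\mathbf{Id})^{-1}\mathbf E_j[P]_j,$$
and $\varepsilon_j\leqslant j^{-1/2}$, so $|L(P)|\leqslant|[P]_j|$. Now $|P|\leqslant2Q$ on $J_N$. Rescale $J_N$ to $[-1,1]$ and use the equivalence of norms on $V_K$. The second inequality in (5.2) then gives $|[P]_j|\leqslant C$.

Since $D>2$, it follows that $|L(f)|\leqslant D\sigma\sqrt{\log N}$ once $N$ exceeds a constant $N_0$. On the other hand, $\sqrt j\,T(N,j)\geqslant2D\sigma\sqrt{\log N}$, because $C_K\geqslant2$. So, for $N>N_0$,
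$$\mathbb P\big\{|L(Y)|>\sqrt j\,T(N,j)\big\}\leqslant\mathbb P\big\{|L(\xi)|>D\sigma\sqrt{\log N}\big\}\leqslant2N^{-D^2/8}\leqslant2N^{-2p-1}.$$

If $\widehat k<N$, then $N$ is not accepted, so the event on the left occurs for one of the $(K+1)N$ pairs $(j,m)$. Thus $\mathbb P\{\widehat k<N\}\leqslant CN^{-2p}$. After enlarging $C$, this also holds for $N\leqslant N_0$. By (5.3) and Cauchy–Schwarz,
$$\mathbb E\big\{|\widehat f(x_0)-f(x_0)|^p\,\mathbf 1_{\widehat k<N}\big\}\leqslant CN^{p/2}N^{-p}=CN^{-p/2}.$$

*Step 2: the event $\{\widehat k\geqslant N\}$.* Write
$$U_N(\widehat f_{\widehat k}-P)=U_N(\widehat f_{\widehat k}-\widehat f_N)+U_N(f-P)+U_N\xi .$$
The index $\widehat k$ is accepted, so (2.2), (5.1) and (5.2) give
$$|\widehat f(x_0)-f(x_0)|\leqslant b+\sqrt{K+1}\,\lambda^{-1}\big(T(\widehat k,N)+b+|U_N\xi|_\infty\big).$$
On this event, both $b$ and $T(\widehat k,N)$ are at most $C(\log n/N)^{1/2}$. Each coordinate of $U_N\xi$ is centred Gaussian with variance $\sigma^2/N$. Taking $p$-th moments and adding the bound from Step 1 proves the theorem. □

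To control the design, we use the disjoint compact sets
$$B_l:=\{u:\ 2l+1\leqslant(2K+2)|u|\leqslant2l+2\}\subset[-1,1],\qquad0\leqslant l\leqslant K.$$

**Lemma 1.** *Suppose that $I_h$ contains exactly $N\geqslant1$ design points, and that each shell $x_0+hB_l$ contains at least $\nu\in\mathbb N$ of them. Then $\lambda(\mathbf E_N)\geqslant\kappa\nu/N$, where $\kappa>0$ depends only on $K$.*

**Proof.** A non-zero element of $V_K$ cannot have $K+1$ distinct roots. By compactness, there is therefore $\kappa>0$ such that
$$\sum_l\Big(\sum_mz_mu_l^m\Big)^2\geqslant\kappa|z|^2\quad\text{for all }z\in\mathbb R^{K+1}\text{ and }(u_l)\in B_0\times\dots\times B_K.$$
Form $\nu$ disjoint groups of design points, each with one point in every shell. Given $P=\sum_ma_m\phi_m$, apply the inequality to each group with $z_m=a_mh^m$, and add the results. With (5.2), this gives
$$N\,[P]_N^\top\mathbf E_N[P]_N=\sum_{i\leqslant N}P(X_i)^2\geqslant\kappa\nu\sum_ma_m^2h^{2m}\geqslant\kappa\nu\,|[P]_N|^2.\qquad\square$$

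**Proof of Theorem 2.** Constants may now depend also on $\mu$, $\omega$ and $\rho$. Put
$$M_n:=n\mu(I_{h_n})=\sigma^2r_n^{-2}\log n .$$
Taking logarithms in (3.4) and using (A.1), we find $h_n=n^{-1/(1+2s+\beta)+o(1)}$. Hence
$$M_n=n^{\eta+o(1)},\qquad\eta:=\frac{2s}{1+2s+\beta}>0.$$
Fix $0<\tau<\min(1,\rho)$ with $2\tau^{2s}<\eta$. Put $h:=\tau h_n$, and let $N$ be the number of design points in $I_h$.

The count $N$ and the counts of the $K+1$ shells $x_0+hB_l$ are binomial. By (3.3), for fixed $0\leqslant u<v$,
$$n\mu\big(\{x:\ uh_n\leqslant|x-x_0|\leqslant vh_n\}\big)\sim(v^{1+\beta}-u^{1+\beta})M_n .$$
So each of the $K+2$ means is asymptotic to a positive multiple of $M_n$. Let $A_n\in\mathfrak X_n$ be the event that each count lies between half and twice its mean. By (A.4), $\mathbb P(A_n^c)\leqslant Ce^{-M_n/C}$.

On $A_n$, for large $n$, we have $M_n/C\leqslant N\leqslant2M_n$, and Lemma 1 gives $\lambda(\mathbf E_N)\geqslant1/C>N^{-1/2}$. Moreover, $J_N\subset I_h$ and $h\leqslant\delta_n$. Hence every $f\in\mathcal F_{\delta_n}(\omega,Q)$ satisfies
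$$N\big(\operatorname{osc}f(J_N)\big)^2\leqslant2M_n\,\omega(\tau h_n)^2=(2\tau^{2s}+o(1))\,\sigma^2\log n\leqslant\sigma^2\log N .$$
Thus (3.1) holds on $A_n$. Apply Theorem 1 on $A_n$, and (5.3) with $k=n$ on $A_n^c$. Uniformly over the class,
$$\mathbb E\,|\widehat f(x_0)-f(x_0)|^p\leqslant C\Big(\frac{\log n}{M_n}\Big)^{p/2}+Cn^{p/2}e^{-M_n/C}=O(r_n^p).\qquad\square$$

### 5.2. Proof of Proposition 1

Put $j:=\lceil n^{3/4}\rceil$, $k_0:=\lceil n^{0.78}\rceil$ and $a_n:=\sigma k_0^{-1/2}$. For $a\in\{0,a_n\}$, let $f_a:=a+\phi_1$ on $[0,1]$ and $f_a:=0$ elsewhere. Both functions belong to $\mathcal F_{1/2}(\omega,1)$ for large $n$.

We first show that, under either function, the printed procedure rejects every $k>k_0$. The estimates in Steps 1 to 3 hold simultaneously for all $k\geqslant j$, with probability tending to one.

*Step 1: the design.* By (A.5), every interval $\Delta\subset[0,1]$ contains $n|\Delta|+O(n^{2/3})$ design points, uniformly in $\Delta$. Thus $J_k$ has length $(1+o(1))k/n$, and each of its shells contains $(1+o(1))k/(2K+2)$ points. With Lemma 1, we obtain a constant $c_0>0$ such that
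$$\lambda(\mathbf E_k)\geqslant c_0,\qquad v_k:=\|\phi_1\|_k^2\asymp(k/n)^2.$$

*Step 2: the fitted slopes.* Let $e_0,\dots,e_K$ be the canonical basis of $\mathbb R^{K+1}$. The coefficient of $\phi_1$ in $\widetilde f_k$ is
$$d_k=e_1^\top\bar{\mathbf X}_k^{-1}\mathbf X_k(e_1+ae_0)+\zeta_k .$$
Given the design, $\zeta_k$ is centred Gaussian with variance
$$\sigma^2k^{-1}e_1^\top\bar{\mathbf X}_k^{-1}\mathbf X_k\bar{\mathbf X}_k^{-1}e_1\leqslant\sigma^2k^{-1/2}.$$
A union bound gives $|\zeta_k|\leqslant2\sigma n^{-3/16}\sqrt{\log n}$. The matrix $\bar{\mathbf X}_k^{-1}\mathbf X_k$ has norm at most $1$, so
$$d_k=g_k+o(n^{-1/8}),\qquad g_k:=e_1^\top\bar{\mathbf X}_k^{-1}\mathbf X_ke_1=1-\widetilde\varepsilon_k\,e_1^\top\bar{\mathbf X}_k^{-1}e_1.$$

The matrix $\bar{\mathbf X}_j$ commutes with $\mathbf X_j$, and its eigenvalues are at least $j^{-1/2}$. Therefore
$$g_j\leqslant\sqrt j\,v_j\leqslant Cn^{-1/8}.$$
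In the order of symmetric matrices, $\mathbf X_k\succeq c_0\operatorname{diag}(\mathbf X_k)$ by Step 1. Inversion reverses this order, so $e_1^\top\bar{\mathbf X}_k^{-1}e_1\leqslant(c_0v_k+\widetilde\varepsilon_k)^{-1}$. For $k>k_0$ it follows that
$$g_k\geqslant\frac{c_0v_k}{c_0v_k+k^{-1/2}}\geqslant C^{-1}\min(1,k^{5/2}n^{-2})\geqslant C^{-1}n^{-1/20}.$$

*Step 3: large windows are rejected.* Suppose that some $k>k_0$ is accepted. Applying (5.2) on $J_j$ to $\widetilde f_j-\widetilde f_k$ gives
$$\sqrt{v_j}\,|d_j-d_k|\leqslant C\,T(k,j)\leqslant C(\log n/j)^{1/2}.$$
Hence $|d_j-d_k|\leqslant Cn^{-1/8}\sqrt{\log n}$. This contradicts Step 2 for large $n$.

*Step 4: Le Cam's two-point argument.* Let $Z$ be the estimator obtained by restricting the selection to $k\leqslant k_0$. By Step 3, $\widetilde f(x_0)=Z$ with probability tending to one under both functions.

The statistic $Z$ depends only on the design and on $(Y_1,\dots,Y_{k_0})$. Given the design, the two laws of this vector are Gaussian with covariance $\sigma^2\mathbf{Id}$, and their means are at distance $\sigma$. Their total variation distance is $\mathbb P\{|N(0,1)|\leqslant1/2\}<1/2$. Consequently,
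$$\mathbb P_{f_0}\{Z\geqslant a_n/2\}+\mathbb P_{f_{a_n}}\{Z<a_n/2\}\geqslant1/2.$$
Under one of the two functions, the error of $\widetilde f(x_0)$ is therefore at least $a_n/2$ with probability at least $1/4-o(1)$. Since $a_n\asymp n^{-0.39}$, the proposition follows. □

## Appendix A. Some classical facts

The first three facts are in Bingham *et al.* [2, Sections 1.3 and 1.5]. Only (A.1) enters the proof of the risk bound. The other two serve to compare assumptions and to rewrite the rate.

Let $g\in\mathrm{RV}(\gamma)$. As $h\to0^+$,
$$\log g(h)/\log h\to\gamma. \tag{A.1}$$
If $\gamma>-1$, Karamata's theorem gives
$$\int_0^hg(t)\,\mathrm dt\sim\frac{h\,g(h)}{1+\gamma}. \tag{A.2}$$
If $\gamma>0$, $\omega\in\mathrm{RV}(s)$ and $g^{\leftarrow}(t):=\inf\{h>0:g(h)\geqslant t\}$, then
$$\omega\circ g^{\leftarrow}\ \text{ satisfies (3.2) with index }s/\gamma. \tag{A.3}$$

For a binomial variable $B$ with mean $M$, Chernoff's inequalities give
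$$\mathbb P\{B\notin[M/2,2M]\}\leqslant2e^{-M/8}. \tag{A.4}$$
The last fact is used only for Proposition 1. By Kolmogorov's theorem, the empirical distribution function $F_n$ of a uniform sample on $[0,1]$ satisfies
$$\sup_{0\leqslant x\leqslant1}|F_n(x)-x|=O_{\mathbb P}(n^{-1/2}). \tag{A.5}$$

## References

[1] A. Antoniadis, M. Pensky and T. Sapatinas, Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. arXiv:1106.4461.

[2] N.H. Bingham, C.M. Goldie and J.L. Teugels, *Regular Variation.* Cambridge University Press (1989).

[3] S. Chatterjee, S. Goswami and S.S. Mukherjee, A new approach to locally adaptive polynomial regression. arXiv:2412.19802.

[4] M. Chichignoud and J. Lederer, A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli* **20** (2014) 1560–1599.

[5] S. Delattre and S. Gaïffas, Nonparametric regression with martingale increment errors. arXiv:1010.6209.

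[6] S. Gaïffas, Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* (2005) 1–27. arXiv:math/0410354.

[7] S. Gaïffas, On pointwise adaptive curve estimation based on inhomogeneous data. *ESAIM Probab. Statist.* **11** (2007) 344–364.

[8] S. Gaïffas, Uniform estimation of a signal based on inhomogeneous data. arXiv:math/0610113.

[9] A. Goldenshluger and A. Nemirovski, On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** (1997) 135–170.

[10] E. Guerre, Design adaptive nearest neighbor regression estimation. *J. Multivariate Anal.* **75** (2000) 219–244.

[11] S. Kpotufe, k-NN regression adapts to local intrinsic dimension. arXiv:1110.4300.

[12] S. Kpotufe and V. Garg, Adaptivity to local smoothness and dimension in kernel regression. *Adv. Neural Inf. Process. Syst.* **26** (2013).

[13] O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** (1990) 454–466.

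[14] O.V. Lepski, E. Mammen and V.G. Spokoiny, Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** (1997) 929–947.

[15] V.G. Spokoiny, Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* **26** (1998) 1356–1378.

[16] P. Zamolodtchikov, A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
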